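# Adversarially Robust $\ell_0$ Estimation under Superposition Queries: Tight Bounds for Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch with $r$ rows can estimate $\|x\|_0$ to constant accuracy for about $r^2$ adaptive queries, and no longer. We ask how long it lasts if the adversary may query it in superposition. Over every finite field, we give a polynomial-time quantum attack that breaks any sketch with accuracy $1+\varepsilon$ in $O(1+\varepsilon^2r)$ queries, and we construct a matching sketch. Thus $\Theta(q/\varepsilon^2)$ rows are necessary and sufficient against $q$ quantum queries. Over the integers the same holds up to a logarithmic factor.

We also attack integer sketches for every promise problem that tolerates small perturbations of its input. Unless the unperturbed problem has a deterministic sketch with $\tilde O(r)$ rows, $\tilde O(r)$ quantum queries break every sketch with $r$ rows. For one natural problem, a single row withstands $q=\Theta(n^{1/3})$ classical adaptive queries, while $q$ quantum queries require $\tilde\Theta(q)$ rows.

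## 1 Introduction

A turnstile stream presents an $n$-dimensional vector $x$ as a sequence of increments and decrements, to an algorithm with too little memory to store it. The usual remedy is a linear sketch. The algorithm draws a secret matrix $A$ with $r\ll n$ rows, maintains $Ax$, and answers from $Ax$ alone. Its accuracy rests on $x$ being independent of $A$. This independence is lost when earlier answers influence later inputs, which is the subject of adversarially robust streaming [BJWY22].

**Attacks on linear sketches.** Hardt and Woodruff [HW13] showed that polynomially many adaptive queries break any real linear sketch for the Euclidean norm. Gribelyuk, Lin, Woodruff, Yu and Zhou [GLW+24] gave the first attacks for $\|x\|_0$, the number of nonzero coordinates. They use $\tilde O(r^8)$ queries over the integers and $\tilde O(r^3)$ over finite fields. The same authors later attacked integer sketches for $\ell_p$ norms with $\mathrm{poly}(r\log n)$ queries [GLW+25].

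At constant accuracy, the classical answer is now known to be quadratic. Cohen, Nelson, Sarlós, Singhal and Stemmer [CNS+26] break $\ell_0$ sketches of accuracy $1+\varepsilon$ with $O(1+\varepsilon^2r^2)$ queries, up to logarithmic factors over the integers. Cohen and Stemmer [CS26] give a near-quadratic attack for $\ell_2$. Conversely, differential privacy yields sketches that survive $\tilde\Omega(r^2)$ queries [HKM+20].

**The frequencies of a sketch.** The analysis of [GLW+24] is built on the vectors $\mathrm{Frac}(y^\top A)$, the row space of $A$ reduced modulo $1$. Whatever the estimator $f$, these are the only frequencies in the Fourier transform of $x\mapsto f(Ax)$. In that work they appear only in the proof, and the adversary never observes one. But sampling the frequencies of a black-box function is what quantum algorithms do well. This suggests a question which, to our knowledge, has not been considered:

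> *How many queries does a linear sketch survive if the adversary can sample its frequencies, by querying it in superposition?*

**Superposition queries.** This kind of access is standard in quantum cryptography [BZ13, KLLN16]. It is available, for example, to a quantum computer that is given the sketch and estimator as an ideally obfuscated program. It presupposes that the answer is a fixed function of the input, as in the definition of a linear streaming algorithm in [GLW+24]. Our attacks do not apply to a server that measures each input or changes its estimator over time.

### 1.1 Our Results

Throughout, $\mathbb K$ is a finite field $\mathbb F$ or the ring $\mathbb Z$.

**Definition 1.1 (Linear sketch, quantum adversary).** A *linear sketch with $r$ rows* is a distribution over pairs $(A,f)$ with $A\in\mathbb K^{r\times n}$ and $f:\mathbb K^r\to\{0,1\}$. One pair is drawn and kept secret, and we write $g(x)=f(Ax)$. A *quantum query* applies $|x,c\rangle\mapsto|x,c\oplus g(x)\rangle$, where over $\mathbb Z$ the vector $x$ ranges over a finite box.

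The adversary *breaks* the sketch for a promise problem if it outputs an $x$ that satisfies the promise and for which $g(x)$ is wrong. The sketch *withstands* $q$ queries if no $q$-query adversary breaks it with probability above $1/10$.

**Definition 1.2 ($\ell_0$ gap problem).** In the $(a,b)$-gap problem, the answer must be $0$ if $\|x\|_0\le a$ and $1$ if $\|x\|_0\ge b$.

Our first result is that the lifetime of a sketch falls from quadratic to linear.

**Theorem 1.3 (Informal version of Theorem 4.1).** Over any finite field, a polynomial-time adversary breaks every $r$-row sketch for the $(a,(1+\varepsilon)a)$-gap problem with $O(1+\varepsilon^2r)$ quantum queries, provided $a\gg r+\varepsilon^{-2}$. For an arbitrary gap, $O(r\log(2b/a))$ queries suffice. Over the integers, the same holds with $r$ replaced by $r\log n$.

The familiar defenses do not supply a matching sketch. A fixed function cannot switch to a fresh copy after each query. Any noise it adds must be computed from $Ax$, so the noise is periodic and exposed to Simon's algorithm [Sim97]. We show that a linear overhead suffices nonetheless.

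**Theorem 1.4 (Informal version of Theorem 5.1 and Corollary 5.4).** Any sketch with $r_0$ rows for fixed inputs can be turned into one with $O(qr_0)$ rows that withstands $q$ quantum queries. Hence, over every finite field, the optimal number of rows for the $(a,(1+\varepsilon)a)$-gap problem is $\Theta(q/\varepsilon^2)$.

Next, we show that a near-linear lifetime is a general phenomenon.

**Theorem 1.5 (Informal version of Theorem 6.1).** Let $\Pi$ be a promise problem on integer vectors with no deterministic linear sketch of $O(r\log n)$ rows. Then $O(r\log^2n)$ quantum queries break every $r$-row integer sketch that must solve $\Pi$ on scaled and slightly perturbed inputs.

This covers $\ell_p$ estimation for every $p>0$ and every polynomial approximation factor (Corollary 6.3). For this attack we bound only the number of queries, not the running time. Theorem 1.5 is false for classical adversaries, in a strong sense.

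**Theorem 1.6 (Informal version of Corollary 6.4).** For detecting one large coordinate in bounded noise, and $q\le n^{1/3}/32$, one row withstands $q$ classical adaptive queries. Withstanding $q$ quantum queries requires $\Omega(q/\log^2n)$ rows, and $O(q)$ rows suffice.

### 1.2 Technical Overview

**Significant coordinates.** As in [GLW+24], we arrange that the answer depends on only a few significant coordinates. We use the form of this idea due to [CNS+26]: once a random set of coordinates is filled with noise, only $O(r)$ other columns can affect the distribution of $Ax$. Classical attacks then identify these coordinates by fingerprinting [SU15], which costs about $r^2$ queries.

**Conservation of energy.** Our attack never identifies them. It keeps one qubit per coordinate, recording whether that coordinate is switched on, and starts from a dense vector. It then evolves under the sum of two Hamiltonians. The first would flip every qubit in time $\pi$. The second charges energy $\beta$ for the answer "sparse".

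The insignificant qubits do not feel the second term, so they flip and the vector becomes sparse. The significant qubits form a closed system whose initial energy is $O(\varepsilon^2r)$. If $\beta$ is a large multiple of this, they cannot pay for changing the answer. This is an instance of Zeno confinement by a strong potential [FP02]. Energy conservation has been used in a related way to analyze quantum quenches for optimization [Has19].

**Removing logarithmic factors.** The potential is an acceptance probability, and the standard conversion of a probability into a phase [GAW19] has logarithmic overhead. We avoid it with the catalyst technique of Belovs and Yolcu [BY23] (see also [LMR+11, BJY24]), for which we give an explicit catalyst.

**The matching sketch.** We take $O(q)$ independent sketches and round their average answer at random. If the rounding coins were independent across inputs, replacing one copy would barely change the adversary's final state. Its output would then be nearly independent of each copy, as in the stability arguments of [BNS+16, HKM+20]. We derive the coins from $2q+O(1)$ further rows, and show that $q$ quantum queries cannot detect this.

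### 1.3 Overview of the Attack for General Problems

This attack samples the frequencies directly. The frequencies found so far form a small matrix. It is not a deterministic sketch, so it confuses some yes-instance $y$ with some no-instance $z$. In superposition over a perturbation $e$, we use binary search to find where the answer changes on the segment between the scaled instances.

The result depends only on $Ae$, and it changes whenever $e$ moves by $y-z$. A Fourier sample is therefore nearly orthogonal modulo $1$ to the short vectors of $\ker A$, but not to $y-z$. This can happen only $O(r\log n)$ times. Binary search followed by a Fourier transform has been used to separate points from convex bodies [AGGW20, CCLW20], building on [Jor05]. Here the estimator is arbitrary, and the linearity of the sketch takes the place of convexity.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|\mathrm{Frac}(t)|$ for the distance from $t$ to the nearest integer. The expectation of a Hermitian operator $P$ in a given state is $\langle P\rangle$. We let $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, and $X,Z$ are the Pauli matrices.

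### 2.1 Quantum Queries

One query implements the phase oracle $O|x\rangle=(-1)^{g(x)}|x\rangle$ or its controlled version. Unit vectors at distance $\delta$ give measurement outcomes at total variation distance at most $\delta$. For Hermitian $P,Q$ we use the standard bounds
$$\|e^{-iP}-e^{-iQ}\|\le\|P-Q\|,\qquad \big\|(e^{-iP/s}e^{-iQ/s})^s-e^{-i(P+Q)}\big\|\le \|P\|\|Q\|/s. \tag{1}$$

**Theorem 2.1 ([BBC+01]).** The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the bits $g(x)$.

### 2.2 Dissociated Vectors

A family of integer vectors is *dissociated* if its subset sums are distinct. Its *signed span* is the set of its combinations with coefficients in $\{-1,0,1\}$. Define
$$d(r,\Delta)=\max\{d:2^d\le(2d\Delta+1)^r\}=O(r\log(2r\Delta)).$$

**Lemma 2.2.**

1. A sequence in which no vector lies in the signed span of its predecessors is dissociated.
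2. Every member of a family lies in the signed span of any maximal dissociated subfamily.
3. A dissociated family in $[-\Delta,\Delta]^r$ has at most $d(r,\Delta)$ members.

*Proof.* Two equal subset sums give a nontrivial relation with coefficients in $\{-1,0,1\}$. For (1), solve such a relation for its last vector. For (2), add the given member to the subfamily and solve for it. For (3), the subset sums of $d$ vectors lie in $[-d\Delta,d\Delta]^r$. ∎

## 3 Isolating the Significant Coordinates

In Sections 3 and 4, let $d=r$ over a finite field. Over $\mathbb Z$, let $d=d(r,\Delta)$, where $\Delta$ bounds the absolute values of the entries of $A$. For $H\subseteq[n]$, let $\mathrm{Span}(H)$ be the linear span (over $\mathbb F$) or the signed span (over $\mathbb Z$) of the columns indexed by $H$. This section is a multi-scale version of the determining pools of [CNS+26].

Fix positive integers $h,J$ with $2^Jh\le n$. Order the coordinates uniformly at random, and cut an initial segment into consecutive blocks $U_0,\dots,U_J$ with $|U_0|=h$ and $|U_j|=2^{j-1}h$ for $j\ge1$. For $j\ge1$, put
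$$H_j=U_0\cup\dots\cup U_{j-1},\qquad L_j=\{i\in U_j:A_i\notin\mathrm{Span}(H_j)\}.$$
Note that $|H_j|=|U_j|$. We call the coordinates in $L=\bigcup_jL_j$ *significant*.

**Lemma 3.1.** $\mathbb E|L|\le2d$.

*Proof.* Let $\lambda_t$ be the probability that the column in position $t+1$ is outside the Span of the first $t$ columns. By symmetry and the monotonicity of Span, $\lambda_t$ is nonincreasing. The columns outside the Span of their predecessors are linearly independent over $\mathbb F$ and dissociated over $\mathbb Z$. Hence $\sum_t\lambda_t\le d$. With $h_j=2^{j-1}h$,
$$\mathbb E|L_j|=h_j\lambda_{h_j}\le2\sum_{h_j/2<t\le h_j}\lambda_t.$$
These ranges of $t$ are disjoint, so the claim follows by summing over $j$. ∎

For a bit string $z$ indexed by $U_0\cup\dots\cup U_J$, define a random vector $x=\mathrm{Enc}(z)$ with independent coordinates. If $i\in U_j$ and $z_i=1$, then $x_i$ is uniform in $\mathbb F$, or uniform in $[n^{5(J-j)}]$ over $\mathbb Z$. All other coordinates are $0$. Let $\kappa\in[1/2,1]$ be the probability that $x_i\ne0$ when $z_i=1$, and put
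$$G(z)=\Pr[g(\mathrm{Enc}(z))=0].$$

**Lemma 3.2.** If $z,z'$ equal $1$ on $H_j$ and differ only on $U_j\setminus L_j$, then $|G(z)-G(z')|\le n^{-3}$.

*Proof.* Couple the encodings to agree outside $U_j\setminus L_j$, and condition on their coordinates outside $H_j$. By the definition of $L_j$, the contributions of these coordinates to the two sketches differ by $A_{H_j}c$ for some vector $c$. It suffices to bound the effect of shifting the noise on $H_j$ by $c$.

Over $\mathbb F$, the shift preserves the uniform distribution. Over $\mathbb Z$, we may take $\|c\|_\infty\le n\cdot n^{5(J-j)}$. Each of the at most $n$ noise coordinates is uniform on an interval of length at least $n^{5(J-j+1)}$. The total variation distance is therefore at most $n^2/n^5$. ∎

## 4 Quantum Attack Against Linear Sketches

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds whenever $Cd\le a<b\le n/8$. A quantum adversary breaks every pair $(A,f)$ for the $(a,b)$-gap problem, with probability at least $2/3$, using

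1. $O(d\log(2b/a))$ queries in general;
2. $O(1+\varepsilon^2d)$ queries if $b=(1+\varepsilon)a$ with $\varepsilon\le1$ and $a\ge C/\varepsilon^2$.

It runs in time polynomial in $n$ (and in $\log|\mathbb F|$). Over $\mathbb Z$, its queries have nonnegative entries bounded by $n^{O(\log(2b/a))}$.

### 4.1 Construction and Analysis Overview

Part 2 follows from part 1 when $\varepsilon>1/10$. We therefore need two settings of the parameters.

- **Wide gap (part 1).** Let $\gamma=1/2$ and $h=\lfloor a/2\rfloor$, and let $J$ be least with $2^Jh\ge4b$.
- **Narrow gap (part 2, $\varepsilon\le1/10$).** Let $\gamma=3\varepsilon$, $h=\lceil2a/(3\kappa)\rceil$ and $J=1$.

In both settings $2^Jh\le8b\le n$. Put $\beta=1+4000\gamma^2d$. We take $C$ large enough that $\beta\le n$ and $n\ge1000$.

The attack uses one qubit for each coordinate of $U_0\cup\dots\cup U_J$. In the initial product state $\psi_0$, the qubits of $U_0$ are $|1\rangle$ and all others are
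$$|\phi\rangle=\sqrt{1/2-\gamma}\,|0\rangle+\sqrt{1/2+\gamma}\,|1\rangle.$$
We regard $G$ as a diagonal operator. For a set $S$ of qubits, let $N_S=\sum_{i\in S}|-\rangle\langle-|_i$, which is positive semidefinite.

> **Figure 1: The attack**
>
> 1. Choose the random blocks $U_0,\dots,U_J$.
> 2. Repeat $1000$ times: measure a copy of $\psi_0$ to get $z$, and query $\mathrm{Enc}(z)$. If the answer is wrong, output this vector and stop.
> 3. Prepare $\psi_0$. For $j=J,J-1,\dots,1$, perform *phase $j$*: apply $\exp(-i\pi(N_{U_j}+\beta G))$.
> 4. Measure $z$ and output a fresh sample of $\mathrm{Enc}(z)$.

Section 4.4 implements step 3. Until then, fix the blocks. Let $G_j(z)$ be the value of $G$ after the bits of $z$ in $U_j\setminus L_j$ are set to $0$. The *ideal process* is step 3 with $G_j$ in place of $G$ in phase $j$.

**Lemma 4.2.** The final states of step 3 and of the ideal process are within distance $1/100$. In phase $j$ of the ideal process, each qubit of $U_j\setminus L_j$ goes from $|\phi\rangle$ to $X|\phi\rangle$, and
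$$\langle N_{L_j}\rangle_{\rm after}+\beta\langle G_j\rangle_{\rm after}\le\beta\langle G_j\rangle_{\rm before}+2\gamma^2|L_j|. \tag{2}$$

*Proof.* In either process, phase $j$ acts diagonally on the qubits outside $U_j$. Either $J=1$ or $|\phi\rangle=|1\rangle$. Hence phase $j$ starts with the qubits of $U_j$ in state $|\phi\rangle$, and it runs inside the invariant subspace where $H_j$ is all ones. On that subspace $\|G-G_j\|\le n^{-3}$, by Lemma 3.2. By (1), the final states differ by at most $\pi\beta Jn^{-3}\le1/100$.

The operator $G_j$ does not involve the qubits of $U_j\setminus L_j$. The ideal phase therefore factors as
$$\exp(-i\pi N_{U_j\setminus L_j})\otimes\exp\big(-i\pi(N_{L_j}+\beta G_j)\big).$$
The first factor applies $e^{-i\pi|-\rangle\langle-|}=X$ to each of its qubits. The second conserves $\langle N_{L_j}+\beta G_j\rangle$. Inequality (2) follows because each qubit of $L_j$ initially contributes
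$$|\langle-|\phi\rangle|^2=\frac{(2\gamma)^2}{2\big(\sqrt{1/2+\gamma}+\sqrt{1/2-\gamma}\big)^2}\le2\gamma^2. \qquad ∎$$

### 4.2 Soundness

We first show that the attack turns a dense vector into a sparse one.

**Lemma 4.3.** Suppose $|L|\le20d$. Measuring and encoding $\psi_0$ gives $\|x\|_0\ge b$ with probability at least $0.99$. Measuring and encoding the final ideal state gives $\|x\|_0\le a$ with probability at least $0.99$.

*Proof.* **Wide gap.** Initially $\|x\|_0$ is binomial with at least $4b$ trials and success probability at least $1/2$. The first claim follows from Chebyshev's inequality, since $b\ge C$. Phase $j$ sets the qubits of $U_j\setminus L_j$ to $|0\rangle$, and later phases leave them there. The final support thus lies in $U_0\cup L$, which has size at most $a/2+20d\le a$.

**Narrow gap.** Initially $\|x\|_0$ has mean $\kappa h(3/2+\gamma)=(1+2\varepsilon)a+O(1)$ and variance $O(a)$. Since $\varepsilon^2a\ge C$, the first claim again follows from Chebyshev's inequality.

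In the final state $\psi$, the bits in $U_1\setminus L$ are independent with mean $1/2-\gamma$. The number of ones in $L$ is $(|L|-Z_L)/2$, where $Z_L=\sum_{i\in L}Z_i$. Write $Z_L=S+S^\dagger$ with $S=\sum_{i\in L}|+\rangle\langle-|_i$. Cauchy–Schwarz gives $\|S\psi\|^2\le|L|\langle N_L\rangle$. Also $SS^\dagger-S^\dagger S=\sum_{i\in L}X_i\preceq|L|\,I$, so $\|S^\dagger\psi\|^2\le|L|(\langle N_L\rangle+1)$. By (2), $\langle N_L\rangle\le2\beta$. Therefore
$$\langle Z_L^2\rangle\le4|L|(2\beta+1)=O(d+\varepsilon^2d^2).$$

It follows that the number of ones in $U_1$ deviates from $(1/2-\gamma)h$, in root mean square, by at most
$$\sqrt h+\gamma|L|+O(\sqrt d+\varepsilon d)=O(\sqrt a+\varepsilon d).$$
Given $z$, the value $\|x\|_0$ is binomial with mean $\kappa\|z\|_0$ and variance $O(a)$. So $\|x\|_0$ deviates from $\kappa h(3/2-\gamma)=(1-2\varepsilon)a+O(1)$ by $O(\sqrt a+\varepsilon d)$ in root mean square. For large $C$ this is at most $\varepsilon a/10$, and Chebyshev's inequality gives the second claim. ∎

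### 4.3 Completeness

Next we show that the answer of the sketch does not follow this change.

**Lemma 4.4.** If $|L|\le20d$, the ideal process increases $\langle G\rangle$ by at most $0.02$.

*Proof.* Since $N_{L_j}\succeq0$, inequality (2) shows that phase $j$ increases $\langle G_j\rangle$ by at most $2\gamma^2|L_j|/\beta$. At both ends of the phase, $\langle G\rangle$ and $\langle G_j\rangle$ differ by at most $n^{-3}$. The total increase is at most $40\gamma^2d/\beta+2Jn^{-3}\le0.02$. ∎

### 4.4 Bounding the Number of Queries

**Lemma 4.5.** The final state of step 3 can be prepared to within distance $1/100$, up to a global phase and an ancilla, with $O(\beta J)$ queries and in polynomial time.

*Proof.* Let $\mathcal H$ be the space of the qubits, and let $\mathcal H'$ be $\mathcal H$ tensored with a query register. Define an isometry $V:\mathcal H\to\mathcal H'$ by
$$V|z\rangle=|z\rangle\sum_x\sqrt{\Pr[\mathrm{Enc}(z)=x]}\,|x\rangle.$$
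Then $\Gamma:=V^\dagger OV=2G-I$. For an integer $s$, put $\eta=\pi\beta/(4s)$ and
$$Y=(I-i\eta\Gamma)(I+i\eta\Gamma)^{-1}=e^{-2i\arctan(\eta\Gamma)}.$$
This unitary is within $O(\eta^3)$ of $e^{2i\eta}e^{-i\pi\beta G/s}$. Replace phase $j$ by $(e^{-i\pi N_{U_j}/s}Y)^s$. By (1), for a large enough $s=\mathrm{poly}(n)$, the resulting final state $\psi'$ is within $1/200$ of the desired one, up to a phase.

**One step with a catalyst.** Let $c=\sqrt\eta$. The rotation
$$\frac1{1+\eta}\begin{pmatrix}1-\eta&-2c\\2c&1-\eta\end{pmatrix}$$
maps $(1,-c)$ to $(1,c)$ and $(\eta,c)$ to $(-\eta,c)$. Define a unitary $W$ on $\mathcal H\oplus\mathcal H'$ as follows. On vectors $\psi\oplus V\chi$, it applies this rotation to the pair $(\psi,\chi)$. On the orthogonal complement of the range of $V$ in $\mathcal H'$, it is the identity. It uses no queries.

For a unit vector $\psi\in\mathcal H$, let
$$w=(I+i\eta\Gamma)^{-1}\psi,\qquad v=c(I+iO)Vw.$$
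Since $O$ is Hermitian and $O^2=I$, we have $\|v\|^2=2\eta\|w\|^2\le2\eta$ and $iOv=c(iO-I)Vw$. Thus $v$ and $iOv$ have the same component orthogonal to the range of $V$. The remaining components are
$$\begin{aligned}(\psi,\;V^\dagger iOv)&=(1,-c)\,w+(\eta,c)\,i\Gamma w,\\ (Y\psi,\;V^\dagger v)&=(1,c)\,w+(-\eta,c)\,i\Gamma w.\end{aligned}$$
Consequently $W(\psi\oplus iOv)=Y\psi\oplus v$.

**All steps with one query.** Give each of the $Js$ applications of $Y$ its own direct summand $\mathcal H'$. Let $Q$ first apply $iO$ to all these summands, which takes one controlled query. It then applies the $Js$ copies of $W$ in order, interleaved with the unitaries $e^{-i\pi N_{U_j}/s}$ on $\mathcal H$. Let $v^*$ be the direct sum of the vectors $v$ belonging to the successive states. Then
$$Q(\psi_0\oplus v^*)=\psi'\oplus v^*,\qquad\|v^*\|^2\le2\eta Js=\pi\beta J/2.$$

**Removing the catalyst.** Following [BY23], take $\ell$ direct summands $\mathcal H$ and a single copy of the auxiliary space. Apply $Q$ to each summand in turn, together with the auxiliary space. This uses $\ell$ queries and maps
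$$\ell^{-1/2}(\psi_0,\dots,\psi_0,v^*)\ \longmapsto\ \ell^{-1/2}(\psi',\dots,\psi',v^*).$$
We run it on $\ell^{-1/2}(\psi_0,\dots,\psi_0,0)$, which we can prepare. The output is within $2\|v^*\|/\sqrt\ell$ of $\ell^{-1/2}(\psi',\dots,\psi',0)$, that is, of $\psi'$ tensored with a uniform index. Some $\ell=O(\beta J)$ makes this error less than $1/400$.

The direct sums are implemented by an index register of polynomial dimension. Each operation is a controlled preparation of a product state, a controlled product of one-qubit gates, or a two-level rotation of the index conditioned on the query register being zero. So the circuit has polynomial size. ∎

### 4.5 Proof of the Main Theorem

*Proof of Theorem 4.1.* By Lemma 3.1 and Markov's inequality, $|L|\le20d$ with probability at least $0.9$. Fix blocks for which this holds.

Suppose first that $\langle G\rangle\ge0.02$ in $\psi_0$. By Lemma 4.3, each trial of step 2 finds a wrong answer with probability at least $0.01$. Step 2 then succeeds with probability at least $1-e^{-10}$.

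Otherwise, Lemma 4.4 gives $\langle G\rangle\le0.04$ in the final ideal state. By Lemma 4.3, the ideal output satisfies both $g(x)=1$ and $\|x\|_0\le a$ with probability at least $0.95$. By Lemmas 4.2 and 4.5, the actual output does so with probability at least $0.93$.

The success probability is thus at least $0.9\cdot0.93>2/3$. The number of queries is $O(\beta J)$. This is $O(d\log(2b/a))$ for the wide gap and $O(1+\varepsilon^2d)$ for the narrow gap. Over $\mathbb Z$, all entries are at most $n^{5J}$. ∎

## 5 Constructing a Matching Sketch

**Theorem 5.1.** Consider a promise problem on $\mathbb F^n$ or on $\mathbb Z^n\cap[-M,M]^n$. Suppose that a sketch with $r_0$ rows errs with probability at most $\delta$ on each fixed input satisfying the promise. Then for every $q\ge1$ there is a sketch with
$$\lceil10q/\delta\rceil r_0+2q+2+\lceil\log_2(4/\delta)\rceil$$
rows that every $q$-query quantum adversary breaks with probability at most $7\delta$. Over $\mathbb Z$, the rows not taken from copies of the given sketch have entries at most $4M$.

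In the integer case, let $\mathbb F$ be a prime field of size between $2M+1$ and $4M$, so that inputs embed in $\mathbb F^n$.

Take $k=\lceil10q/\delta\rceil$ independent copies $g_1,\dots,g_k$ of the given sketch. Add a uniformly random matrix $B\in\mathbb F^{m\times n}$ with $m=2q+2+\lceil\log_2(4/\delta)\rceil$. Let $u:\mathbb F^m\to[0,1)$ have independent uniform values. Define
$$\theta_x=\frac\pi2\min\Big\{1,\max\Big\{0,\frac3k\sum_{j=1}^kg_j(x)-1\Big\}\Big\},\qquad g(x)=\mathbf 1\big[u(Bx)<\sin^2\theta_x\big].$$
This is a linear sketch with the stated number of rows. Its answer can be wrong only if more than a third of the copies are wrong.

### 5.1 Bounding the Influence of One Copy

The *independent oracle* with angles $(\theta_x)$ has independent bits with $\Pr[g(x)=1]=\sin^2\theta_x$. The next lemma uses Zhandry's purification of a random oracle [Zha19]. Belovs [Bel19] proves a bound of this kind for identically distributed entries.

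**Lemma 5.2.** Suppose $|\theta_x-\theta'_x|\le\alpha$ for all $x$. Then the outputs of a $q$-query algorithm on the two independent oracles are within total variation distance $2q\alpha$.

*Proof.* Let $R_\theta$ be the plane rotation by $\theta$. Store the oracle in a table with one qubit $R_{\theta_x}|0\rangle$ for each $x$. Queries commute with measuring the table in the computational basis, so this gives the correct output distribution. In the Hadamard basis of the answer qubit, a query applies either $I$ or $Z$ to table qubit $x$.

Now change basis in the table so that it starts as all zeros. A query then applies $I$ or $R_{\theta_x}^\dagger ZR_{\theta_x}=ZR_{2\theta_x}$. The two query operators are block diagonal in $x$ and differ in norm by at most $2\alpha$. Their initial states agree, so their final states differ by at most $2q\alpha$. ∎

### 5.2 Deriving the Coins from the Sketch

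The following argument adapts the lower bound of Koiran, Nesme and Portier for Simon's problem [KNP05]. See also [Zha12].

**Lemma 5.3.** Fix the angles and let $m\ge2q$. The acceptance probabilities of a $q$-query algorithm on $x\mapsto\mathbf 1[u(Bx)<\sin^2\theta_x]$ and on the independent oracle differ by at most $4|\mathbb F|^{2q-m}$.

*Proof.* Put $s=|\mathbb F|$ and $D=2q$. Consider a monomial from Theorem 2.1, and let $W$ be the span of its at most $D$ inputs. Its expectation over $u$ depends only on which of these inputs collide under $B$. So it equals $\varphi(W\cap\ker B)$ for a function $\varphi$ on the subspaces of $W$ that does not depend on $m$. By Möbius inversion,
$$\varphi(W\cap\ker B)=\sum_{W'\le W}c_{W'}\,\mathbf 1[W'\subseteq\ker B],\qquad c_{\{0\}}=\varphi(\{0\}).$$
Moreover $\Pr[W'\subseteq\ker B]=(s^{-m})^{\dim W'}$. Hence there is one polynomial $P$ of degree at most $D$ such that the acceptance probability is $P(s^{-m})$ for every $m\ge0$. The value $P(0)$ is the acceptance probability on the independent oracle.

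The polynomial $Q(t)=(P(t)-P(0))/t$ has degree less than $D$. At the nodes $t_j=s^{-j}$, for $0\le j<D$, it satisfies $|Q(t_j)|\le s^j$. For $0\le t\le t_{D-1}$, the $j$-th Lagrange basis polynomial has absolute value at most
$$\prod_{i\ne j}\frac{t_i}{|t_j-t_i|}=\prod_{i<j}\frac1{1-s^{i-j}}\prod_{i>j}\frac1{s^{i-j}-1}\le\prod_{l\ge1}\frac1{1-2^{-l}}<4.$$
Thus $|Q(t)|\le4\sum_{j<D}s^j\le4s^D$. Setting $t=s^{-m}$ proves the lemma. ∎

*Proof of Theorem 5.1.* First give the adversary the independent oracle with the angles defined above, and let $x^*$ be its output. Fix $j$.

Suppose the angles are computed with a fresh independent copy in place of $g_j$. Then $x^*$ is independent of $g_j$. The probability that $x^*$ satisfies the promise and $g_j(x^*)$ is wrong is therefore at most $\delta$.

The replacement changes each angle by at most $3\pi/(2k)$. Apply Lemma 5.2 conditionally on all the copies. Without the replacement, the same event has probability at most $\delta+3\pi q/k\le2\delta$. By Markov's inequality, the probability that $x^*$ satisfies the promise and more than a third of the copies are wrong is at most $6\delta$.

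Whether the adversary has succeeded can be tested with one more query. By Lemma 5.3 with $q+1$ queries, passing to the actual sketch adds at most $\delta$. ∎

**Corollary 5.4.** There is an absolute constant $C'$ such that the following holds over every finite field. Let $0<\varepsilon\le1$, $q\ge C'$ and $C'q/\varepsilon^2\le a\le n/16$. The least number of rows in a sketch for the $(a,(1+\varepsilon)a)$-gap problem that withstands $q$ quantum queries is $\Theta(q/\varepsilon^2)$.

*Proof.* If $r$ is at most a small constant times $q/\varepsilon^2$, then Theorem 4.1(2) applies and uses at most $q$ queries.

For the upper bound we use the test of [KOR00]. Let each entry of a row be uniform in $\mathbb F$ with probability $1/(2a)$ and zero otherwise, independently. Its inner product with $x$ is nonzero with probability
$$(1-1/|\mathbb F|)\big(1-(1-1/(2a))^{\|x\|_0}\big).$$
This is increasing in $\|x\|_0$ and grows by $\Omega(\varepsilon)$ between $a$ and $(1+\varepsilon)a$. So $O(\varepsilon^{-2})$ rows give error $1/70$ on each fixed input, and Theorem 5.1 applies. ∎

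Over $\mathbb Z$, let inputs and matrix entries be bounded by sufficiently large polynomials in $n$. The same proof, with the test taken modulo a large prime, places the optimum between $\Omega(q/(\varepsilon^2\log n))$ and $O(q/\varepsilon^2)$.

## 6 Attack against Linear Sketches for General Problems

Let $\Pi$ be a partial Boolean function on $\mathbb Z^n\cap[-R,R]^n$. An integer matrix $\Xi$ is a *deterministic sketch* for $\Pi$ if $\Xi y\ne\Xi z$ whenever $\Pi(y)=1$ and $\Pi(z)=0$.

For integers $K\ge\sigma$, the perturbed problem $\Pi_{K,\sigma}$ asks for the answer $\Pi(y)$ on every input $Ky+e$ with $e\in[\sigma]^n$. The relative size $\sigma/K$ of the perturbation may be any inverse polynomial.

**Theorem 6.1.** Let $m=d(r,2nR\Delta)+1$. There is $\sigma_0=\mathrm{poly}(n,R,m)$ such that, for all $K\ge\sigma\ge\sigma_0$, at least one of the following holds.

1. $\Pi$ has a deterministic sketch with fewer than $m$ rows and entries in $[0,2\sigma)$.
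2. An adversary with $O(m\log K)$ quantum queries breaks, for $\Pi_{K,\sigma}$ and with probability at least $0.9$, every pair $(A,f)$ in which $A\in\mathbb Z^{r\times n}$ has entries bounded by $\Delta$.

### 6.1 Sampling a New Frequency

Let $M=2\sigma$ and assume $\sigma\ge2Rm$. Fix $y,z$ with $\Pi(y)=1$ and $\Pi(z)=0$, and put $v=y-z$. For $e\in[\sigma]^n$ and $0\le t\le K$, let
$$x_t(e)=Kz+e+tv.$$
If $g$ is wrong on $x_0(e)=Kz+e$ or on $x_K(e)=Ky+e$, set $\chi(e)=\bot$. Otherwise, deterministic binary search finds a $t$ with $g(x_t(e))=0$ and $g(x_{t+1}(e))=1$, and we set $\chi(e)=t$.

With $O(\log K)$ queries, including uncomputation, we prepare $\sigma^{-n/2}\sum_e|e\rangle|\chi(e)\rangle$. We apply the Fourier transform over $\mathbb Z_M^n$ to the first register and measure it, obtaining $\xi\in\{0,\dots,M-1\}^n$. For $w\in\mathbb Z^n$, write
$$\|w\|_\xi=|\mathrm{Frac}(\langle\xi,w\rangle/M)|.$$
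This quantity is symmetric and subadditive in $w$.

**Lemma 6.2.**

1. If $Aw=0$ and $\|w\|_\infty\le\sigma$, then $\mathbb E\|w\|_\xi^2\le\|w\|_1/(8\sigma)$.
2. If $\Pr_e[\chi(e)=\bot]\le1/4$, then $\Pr[\|v\|_\xi\ge1/6]\ge1/6$.

*Proof.* With $\omega=\exp(2\pi i/M)$, the probability of observing $\xi$ is
$$M^{-n}\sigma^{-n}\sum_{e,e'}\mathbf 1[\chi(e)=\chi(e')]\,\omega^{\langle\xi,e-e'\rangle}.$$
If $\|w\|_\infty\le\sigma$, then $e+w\equiv e'\pmod M$ implies $e+w=e'$. Orthogonality of characters gives
$$\mathbb E\cos(2\pi\|w\|_\xi)=\Pr_e\big[e+w\in[\sigma]^n\text{ and }\chi(e+w)=\chi(e)\big]. \tag{3}$$

For (1), note that $\chi(e)$ depends only on $Ae$, since every $g(x_t(e))$ does. So the right side of (3) is at least $1-\|w\|_1/\sigma$. Now use $1-\cos(2\pi t)\ge8t^2$ for $|t|\le1/2$.

For (2), suppose $\chi(e)=\chi(e+v)=t\ne\bot$. Then $g(x_{t+1}(e))=1$ and $g(x_t(e+v))=0$. These are the same point, a contradiction. Hence (3) is at most $1/4$ for $w=v$. If $p=\Pr[\|v\|_\xi\ge1/6]$, its left side is at least $(1-p)/2-p$. Therefore $p\ge1/6$. ∎

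*Proof of Theorem 6.1.* Assume the first alternative fails. The adversary keeps a matrix $\Xi$, initially with no rows. It repeats the following at most $120m$ times, giving up if $\Xi$ reaches $m$ rows.

> **Figure 2: One iteration of the general attack**
>
> 1. Choose $y,z$ with $\Pi(y)=1$, $\Pi(z)=0$ and $\Xi y=\Xi z$. Put $v=y-z$.
> 2. For a uniform $e\in[\sigma]^n$, query $Ky+e$ and $Kz+e$. If an answer is wrong, output that vector and stop.
> 3. Sample $\xi$ as above. If $\|v\|_\xi\ge1/6$, append $\xi$ to $\Xi$ as a new row.

Step 1 is possible because $\Xi$ is not a deterministic sketch. If $\Pr_e[\chi(e)=\bot]>1/4$, then step 2 succeeds with probability above $1/4$. Otherwise Lemma 6.2(2) applies. So each iteration finds an error or appends a row with conditional probability at least $1/6$. By Markov's inequality, the adversary runs out of iterations with probability at most $1/20$.

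It remains to show that reaching $m$ rows is unlikely. Let
$$\mathcal W=\{w\in\mathbb Z^n:Aw=0,\ \|w\|_\infty\le2Rm\},$$
and let $\mathcal W_0$ be a maximal dissociated subset. By Lemma 2.2, $|\mathcal W_0|\le d(n,2Rm)$, and every $w\in\mathcal W$ satisfies $\|w\|_\xi\le\sum_{w'\in\mathcal W_0}\|w'\|_\xi$. By Lemma 6.2(1), this sum has expectation at most $d(n,2Rm)\sqrt{Rmn/(4\sigma)}$ in each iteration. Take $\sigma_0$ to be a large enough polynomial. Markov's inequality and a union bound then show that, with probability at least $19/20$, every sampled $\xi$ satisfies
$$\|w\|_\xi<1/6\quad\text{for all }w\in\mathcal W. \tag{4}$$

Suppose that rows $\xi_1,\dots,\xi_m$ are appended, with corresponding differences $v_1,\dots,v_m$. The vectors $Av_t$ have entries bounded by $2nR\Delta$, so they are not dissociated, by the choice of $m$. Hence some nonzero $c\in\{-1,0,1\}^m$ gives $w=\sum_tc_tv_t\in\mathcal W$.

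Let $s$ be the first index with $c_s\ne0$. Step 1 ensures $\langle\xi_s,v_t\rangle=0$ for all $t>s$. Thus $\|w\|_{\xi_s}=\|v_s\|_{\xi_s}\ge1/6$, contradicting (4). So the adversary finds an error with probability at least $0.9$, using $O(m\log K)$ queries. ∎

### 6.2 Applications

Fix a polynomial bound $\Delta$ on the matrix entries, and let $\sigma$ be a sufficiently large fixed power of $n$. For $r,R\le n$ we have $m=O(r\log n)$.

**Corollary 6.3.** Fix $p>0$, let $1<B\le\mathrm{poly}(n)$, and put $a=\sigma n^{1/p}$. There is a constant $c>0$ such that, if $r\le cn/\log^2n$, then $O(r\log^2n)$ quantum queries break, with probability at least $0.9$, every $r$-row integer sketch for distinguishing $\|x\|_p\le a$ from $\|x\|_p\ge Ba$.

*Proof.* Let $\Pi(0)=0$, and let $\Pi(y)=1$ for every other $y\in\{-1,0,1\}^n$. For $K=\lceil Ba\rceil+\sigma$, the problem $\Pi_{K,\sigma}$ is a restriction of the stated one. A deterministic sketch for $\Pi$ is injective on $\{0,1\}^n$, so with entries below $2\sigma$ it has $\Omega(n/\log n)$ rows. For small $c$, this excludes the first alternative of Theorem 6.1. ∎

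Finally, let $T=\lceil n^{2/3}\rceil$, and let $\mathbf e_i$ be the $i$-th standard basis vector. In *spike detection*, the answer must be $0$ if $\|x\|_\infty\le2\sigma$, and $1$ if $\|x-T\sigma\mathbf e_i\|_\infty\le2\sigma$ for some $i$.

**Corollary 6.4.** Let $n$ be large and $1\le q\le n^{1/3}/32$. For spike detection, one row withstands $q$ classical adaptive queries. An integer sketch with polynomially bounded entries needs $\Omega(q/\log^2n)$ rows to withstand $q$ quantum queries. For polynomially bounded queries, $O(q)$ rows suffice.

*Proof.* Draw $s\in\{\pm1\}^n$ uniformly, and answer $1$ if $|\langle s,x\rangle|\ge T\sigma/2$. By Hoeffding's inequality, the error probability on a fixed input satisfying the promise is at most
$$2\exp(-T^2/(32n))\le2\exp(-n^{1/3}/32).$$
Once its coins are fixed, a classical adversary can query or output at most $2^{q+1}$ different vectors over all sequences of answers. A union bound proves the first claim, and Theorem 5.1 gives the last.

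For the lower bound, let $\Pi$ be $0$ on $\{-1,0,1\}^n$ and $1$ on the vectors $T\mathbf e_i$. Then $\Pi_{\sigma,\sigma}$ is a restriction of spike detection. Let $\Xi$ have fewer than $m$ rows and entries in $[0,2\sigma)$, and suppose $T\,d(m,2\sigma)<n$.

Remove a maximal dissociated set from the remaining columns of $\Xi$, $T$ times in succession. Some column $i$ is left. By Lemma 2.2, it lies in the signed span of each of the $T$ disjoint sets. Adding these representations gives $\Xi(T\mathbf e_i)=\Xi z$ for some $z\in\{-1,0,1\}^n$. So $\Xi$ is not a deterministic sketch for $\Pi$.

Now $d(m,2\sigma)=O(r\log^2n)$. If $r$ is at most a small constant times $q/\log^2n$, then $T\,d(m,2\sigma)<n$, and the adversary of Theorem 6.1 succeeds with at most $q$ queries. ∎
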